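\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dom}{dom}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Optimal complexity of Lagrangian second-order algorithms\\ for convex composite problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Higher-order methods for a composite objective $g(F(x))+h(x)$ model each of the $m$ components of $F$ separately. Sequential quadratic programming and interior-point methods see much less: the Jacobian of $F$ and one weighted sum of the component Hessians. We determine what can be achieved with this Lagrangian information on convex problems. For smooth components we design an algorithm that reaches accuracy $\epsilon$ in $\tilde\Oh(\epsilon^{-1/3})$ evaluations, with logarithmic dependence on $m$. For the maximum of $m$ convex quadratics we reach high accuracy in $\tilde\Oh(m^{2/7})$ evaluations, compared with $\tilde\Oh(\sqrt m)$ for interior-point methods. Both exponents are optimal. Up to logarithms, the dimension-free deterministic complexity of minimizing a maximum of $m$ convex quadratics with curvature at most $L$, from initial distance $R$, is $\min\{(LR^2/\epsilon)^{1/3},m^{2/7}\}$. Thus the Hessian of the Lagrangian improves on first-order information, but no derivatives of the Lagrangian can replace the componentwise Hessians.
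\end{abstract}

\section{Introduction}
We study the convex composite problem
\begin{equation}\label{eq:pb}
f^*=\min_{x\in\E}\; f(x):=g\big(F(x)\big)+h(x),
\end{equation}
where $\E$ is a Euclidean space, $F=(F_1,\dots,F_m)$ has smooth convex components, $g$ is convex and nondecreasing, and $h$ is convex. The functions $g$ and $h$ are known, while $F$ is accessed through evaluations. Min-max problems and exact penalty formulations of convex programs have this form.

If only $F$ and its Jacobian are evaluated, one linearizes $F$ inside $g$. With acceleration this takes $\Oh(\epsilon^{-1/2})$ evaluations on min-max problems, which is optimal \cite[Sections 2.1, 2.3]{Nes18}. Doikov and Nesterov \cite{DN}, and Nabou and Necoara \cite{NN}, replace every component by a higher-order model. At second order the subproblem around $z$ is, with $d=x-z$,
\[
\min_x\; g\Big(\Big(F_i(z)+\ip{\nabla F_i(z)}{d}+\tfrac12\ip{\nabla^2F_i(z)d}{d}+\tfrac{M_i}{6}\norm{d}^3\Big)_{i=1:m}\Big)+h(x).
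\]
This gives $\Oh(\epsilon^{-1/2})$ iterations without acceleration \cite{DN,NN} and $\tilde\Oh(\epsilon^{-1/3})$ with it \cite{DN}. Each iteration needs all $m$ Hessians.

Standard nonlinear programming solvers work differently. This includes IPOPT \cite{WB}, with which the method of \cite{NN} is compared numerically. They choose multipliers $u$ and ask for the single matrix
\[
H(z,u)=\sum_{i=1}^m u_i\nabla^2F_i(z),
\]
the Hessian of the Lagrangian. For instance, sequential quadratic programming (SQP) solves \cite{Fle}
\[
\min_x\; g\big(F(z)+\nabla F(z)d\big)+\tfrac12\ip{H(z,u)d}{d}+h(x).
\]
For quadratic components, interior-point methods need $\tilde\Oh(\sqrt m)$ such evaluations \cite{NesNem}. One can also apply second-order saddle point methods to $\ip{u}{F(x)}$. Their optimal complexity on general convex-concave functions is $\tilde\Theta(\epsilon^{-2/5})$ (see \cite{Li} and its references), with a Euclidean smoothness constant that here can grow like $\sqrt m$. \textit{These results leave open whether the componentwise models of \cite{DN,NN} are necessary, and how fast a method based on the Lagrangian can be.} We answer both questions for deterministic algorithms.

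\medskip\noindent\textbf{Contributions.} We call a \emph{Lagrangian oracle} one that returns $F(x)$, $\nabla F(x)$ and $H(x,u)$. Our results are listed in Table \ref{tab}, where $\kappa_1$ and $\kappa_2$ are the usual ratios of smoothness to accuracy, both proportional to $1/\epsilon$ (see \eqref{eq:kappa}). The notation $\tilde\Oh$, $\tilde\Theta$ hides powers of logarithms of $m$, $\kappa_1$ and $\kappa_2$.

First, we propose a \emph{Lagrangian Composite Second-Order} algorithm (LCSO), which solves \eqref{eq:pb} with $\tilde\Oh(\kappa_1^{1/3}+\kappa_2^{2/7})$ calls for every outer function $g$ allowed in \cite{NN}. It rests on a contraction property (Lemma \ref{lem:contr}). After entropic smoothing of $g$, the component Hessians may be replaced by any positive semidefinite matrices that are crude approximations of them and have the correct weighted sum.

Second, for the maximum of convex quadratics we obtain such approximations by sketching the Hessians with a few Lagrangian evaluations. Inside a long-step barrier scheme this gives $\tilde\Oh(m^{2/7})$ calls, with polylogarithmic dependence on $1/\epsilon$.

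Third, we prove a lower bound that matches both results. It holds for quadratics, so higher derivatives of the Lagrangian do not help. By contrast, one evaluation of all the component Hessians determines a quadratic problem completely. For smooth min-max problems with many components, the optimal exponents of $1/\epsilon$ are therefore $1/2$ with Jacobians, $1/3$ with Lagrangian Hessians and $2/7$ with componentwise Hessians.

\begin{table}[h]
\centering
\caption{Number of calls to the Lagrangian oracle.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|l|}
\hline
upper bound & general $g$, smooth $F_i$ & $\tilde\Oh\big(\kappa_1^{1/3}+\kappa_2^{2/7}\big)$ & Theorem \ref{th:gen}\\ \hline
upper bound & $g=\max$, quadratic $F_i$ & $\tilde\Oh\big(m^{2/7}\big)$ & Theorem \ref{th:quad}\\ \hline
lower bound & $g=\max$, quadratic $F_i$ & $\Omega\big(\min\{\kappa_1^{1/3},m^{2/7}\}\big)$ & Theorem \ref{th:low}\\ \hline
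\end{tabular}
\end{table}

We count oracle calls, and make no claim about arithmetic cost. All subproblems are explicit convex programs, which we assume are solved exactly.

Several tools are borrowed. The smoothing is due to Nesterov \cite{Nes05}. The outer loop is the ball acceleration of \cite{Ball}, based on \cite{MS}, with the momentum damping of \cite{Damp}. The closest earlier work is by Carmon, Jambulapati, Jin and Sidford \cite{Inside,Game}, who count gradients of single components. In \cite{Game} they use softmax smoothing on balls of radius about $\sqrt{\epsilon/L}$, as we do, and obtain $\tilde\Oh(m\epsilon^{-1/3}+\epsilon^{-2})$ gradients. Their inner solver is stochastic and visits $\tilde\Oh(\epsilon^{-2})$ points in total, while ours visits logarithmically many points per ball. The lower bound of \cite{Inside} concerns neither quadratic components nor Hessians of weighted sums. Our sketch is the point query scheme based on incoherent vectors (see \cite{NNW}), applied to matrices. Our lower bound combines the classical chain and resisting oracle \cite{NY,Nes18} with a cancellation among components, obtained from a leverage score argument in the spirit of \cite{Coh}.

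\section{Notations and preliminaries}
For a self-adjoint operator $H$ on $\E$ we write $\norm{H}=\max_{\norm d\le1}|\ip{Hd}{d}|$. The standard simplex of $\rset^m$ is $\triangle_m$. Inequalities between vectors, and the operations $|\rho|$ and $\rho_\pm=\max(\pm\rho,0)$, are componentwise. We set $0\ln0=0$ and $0\cdot\infty=0$. The linearization of $F$ and its remainder are
\[
\ell(x;z)=F(z)+\nabla F(z)(x-z),\qquad \beta(x;z)=F(x)-\ell(x;z).
\]
For convex components, $\beta\ge0$.

\begin{definition}
Given a query $(x,u)\in\E\times\rset^m$, the \emph{Lagrangian oracle} returns $F(x)$, $\nabla F(x)$ and $H(x,u)$. A \emph{deterministic algorithm} chooses each query, and its output, as an arbitrary function of the known data and of the previous answers.
\end{definition}

Requiring $u\ge0$ would at most double the number of calls. We use the following standard consequence of the chain rule. Let $\varphi:\rset^m\to\rset$ be convex and nondecreasing, let $\chi$ be proper, closed and convex, and let $\bar x$ minimize $\varphi(F(\cdot))+\chi$. Then
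\begin{equation}\label{eq:opt}
-\nabla F(\bar x)^T\bar u\in\partial\chi(\bar x)\quad\text{for some }\bar u\in\partial\varphi(F(\bar x)),
\end{equation}
and in particular $\bar x$ minimizes $\ip{\bar u}{F(\cdot)}+\chi$.

\begin{definition}
Let $\sigma\in\rset^m_+$. A function $\varphi:\rset^m\to\rset$ is \emph{$\sigma$-regular} if
\[
\varphi(y)=\max_u\;\ip uy-\psi(u),
\]
where $\psi$ is proper and closed, $\dom\psi$ is a bounded subset of $\rset^m_+$, and $\psi(u)-\sum_i\sigma_iu_i\ln u_i$ is convex.
\end{definition}

Such a $\varphi$ is convex and nondecreasing, and $\partial\varphi(y)$ is the set of maximizers. We compare multipliers in the weighted Hellinger distance
\[
D(u,u')=\sum_{i=1}^m\sigma_i\Big(\sqrt{u_i}-\sqrt{u_i'}\Big)^2,
\]
which satisfies $D(u,u'')\le2D(u,u')+2D(u',u'')$.

\begin{lemma}\label{lem:hell}
Let $\varphi$ be $\sigma$-regular. If $u\in\partial\varphi(y)$ and $u'\in\partial\varphi(y')$, then
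\begin{equation}\label{eq:hell}
\varphi(y)\ge\varphi(y')+\ip{u'}{y-y'}+D(u,u').
\end{equation}
Moreover, for all $u,u'\in\rset^m_+$ and all $\rho\in\rset^m$ with $|\rho|\le2^{-14}\sigma$,
\begin{equation}\label{eq:change}
|\ip{u'-u}{\rho}|\le\tfrac1{128}\big(2D(u,u')+\ip{u}{|\rho|}\big).
\end{equation}
\end{lemma}
\begin{proof} See the appendix. \end{proof}

\section{Lagrangian composite second-order algorithm}
We work under the following conditions, with all constants known.

\begin{assumption}\label{ass}
\begin{enumerate}
\item Each $F_i$ is convex and twice differentiable on $\E$, with $\norm{\nabla^2F_i(x)}\le L_1(i)$, and $\nabla^2F_i$ is Lipschitz with constant $L_2(i)$. We regard $L_1,L_2$ as vectors in $\rset^m_+$.
\item The function $h$ is proper, closed and convex. The function $g:\rset^m\to\rset$ is convex, nondecreasing and, as in \cite{DN,NN}, subhomogeneous: $g(\alpha y)\le\alpha g(y)$ for $\alpha\ge1$.
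\item Problem \eqref{eq:pb} has a solution $x^*$ with $\norm{x_0-x^*}\le R$.
\end{enumerate}
\end{assumption}

For a target accuracy $\epsilon$ we put
\begin{equation}\label{eq:kappa}
\kappa_1=g(L_1)R^2/\epsilon,\qquad\kappa_2=g(L_2)R^3/\epsilon .
\end{equation}
We first minimize
\[
\Phi(x)=\varphi(F(x))+h(x)
\]
for a $\sigma$-regular $\varphi$. Sections \ref{sec:gen} and \ref{sec:quad} make two different choices of $\varphi$. Let $M_1,M_2$ satisfy $\ip u{L_j}\le M_j$ for all $u\in\dom\psi$. Our surrogates differ from those of \cite{NN}: they need not majorize $F$, and they are accurate to second order only in one weighted sum.

\begin{definition}\label{def:sur}
Let $r>0$. A map $s(\cdot\,;z)$ with components
\[
s_i(x;z)=\ell_i(x;z)+\tfrac12\ip{B_i(x-z)}{x-z},\qquad B_i\succeq0,
\]
is a \emph{Lagrangian surrogate of radius $r$} at $z$ if:
\begin{enumerate}
\item[(i)] $\sum_iu_iB_i=H(z,u)$ for some $u\in\partial\varphi(F(z))$;
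\item[(ii)] $\norm{B_i-\nabla^2F_i(x)}\le2^{-15}\sigma_i/r^2$ for all $i$ whenever $\norm{x-z}\le2r$.
\end{enumerate}
\end{definition}

In both examples below a surrogate costs two calls, one to find $u$ and one to get $H(z,u)$.

\begin{example}[SQP surrogate]\label{ex:sqp}
Take $B_i=L_1(i)H(z,u)/\ip u{L_1}$, with $B_i=0$ if $\ip u{L_1}=0$. Then (i) holds. Both $B_i$ and $\nabla^2F_i(x)$ lie between $0$ and $L_1(i)I$, so
\begin{equation}\label{eq:sqp}
\norm{B_i-\nabla^2F_i(x)}\le L_1(i).
\end{equation}
If $\varphi$ is the softmax function and all $L_1(i)$ are equal, then $\varphi(s(x;z))=\varphi(\ell(x;z))+\frac12\ip{H(z,u)(x-z)}{x-z}$. This is the usual SQP model.
\end{example}

\begin{example}[Sketched surrogate]\label{ex:sk}
Let $m\ge2$ and let the $F_i$ be quadratic, with Hessians $H_i$. Write $H(u)=\sum_iu_iH_i$. Fix positive weights $\pi\in\rset^m$ and an integer $T\ge1$, and let $\delta=2\sqrt{(\ln m)/T}$. There are $\zeta_1,\dots,\zeta_m\in\{\pm1\}^T$ with $|\ip{\zeta_i}{\zeta_j}|\le\delta T$ for $i\ne j$, because by Hoeffding's inequality a random pair fails with probability at most $2/m^2$. With $T+1$ calls, made once, we obtain $H(\pi)$ and $S_t=\sum_j\zeta_j(t)\pi_jH_j$ for $t=1:T$. Define
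\[
\widehat H_i=\frac1{T\pi_i}\sum_{t=1}^T\zeta_i(t)S_t=H_i+\frac1{\pi_i}\sum_{j\ne i}\frac{\ip{\zeta_i}{\zeta_j}}{T}\pi_jH_j .
\]
Given $u$ and $H(u)$, take any solution of the semidefinite system
\[
B_i\succeq0,\qquad\sum_iu_iB_i=H(u),\qquad-\frac{\delta}{\pi_i}H(\pi)\preceq B_i-\widehat H_i\preceq\frac{\delta}{\pi_i}H(\pi).
\]
The system is feasible, since $B_i=H_i$ solves it. Every solution satisfies (i) and
\begin{equation}\label{eq:sk}
|\ip{(B_i-H_i)d}{d}|\le\frac{2\delta}{\pi_i}\ip{H(\pi)d}{d}\qquad\forall d\in\E .
\end{equation}
\end{example}

Given a center $y$, a radius $r$ and $\lambda>0$, let $h_y(x)=h(x)+\frac\lambda2\norm{x-y}^2$ if $\norm{x-y}\le r$, and $h_y(x)=+\infty$ otherwise. We consider a local problem and two convex models of it:
\[
P(x)=\varphi(F(x))+h_y(x),\quad P_z(x)=\varphi(s(x;z))+h_y(x),\quad\underline P_z(x)=\varphi(\ell(x;z))+h_y(x).
\]
Here $s(\cdot\,;z)$ is a Lagrangian surrogate of radius $r$.

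\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm LCSO}\\
Given $x_0\in\dom h$, $R>0$, $\Delta\ge\epsilon>0$ and $N\ge2$, set $v_0=x_0$, $A_0=R^2/(2\Delta)$,
\[
r=RN^{-3/2},\quad K=\lceil N(4+\ln(4\Delta/\epsilon))\rceil,\quad J=\lceil\log_2\big(2K(1+M_1R^2/\epsilon)^3\big)\rceil .
\]
For $k=0,1,\dots$, while $k<K$ and $A_k\le2R^2/\epsilon$, do:
\begin{enumerate}
\item Set $A'=A_kN/(N-1)$, $\lambda=N^2/A'$ and $y=(1-1/N)x_k+v_k/N$.
\item If $\mathrm{dist}(y,\dom h)<r$, compute
\[
z_0=\argmin\underline P_y,\qquad z_{j+1}=\argmin P_{z_j}\ \ (j=0:J-1),\qquad\tilde x=\argmin\underline P_{z_J},
\]
and set $\gamma=\lambda/(\lambda+\nu)$, where $\nu\ge0$ is a multiplier of the constraint $\frac12\norm{x-y}^2\le\frac12r^2$ in the last problem.\\
Otherwise set $\gamma=0$, and let $\tilde x$ be the point at distance $r$ from $y$ on the segment from $y$ to its projection on the closure of $\dom h$.
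\item Set $A_{k+1}=(1-\gamma)A_k+\gamma A'$ and
\[
x_{k+1}=\frac{(1-\gamma)A_kx_k+\gamma A'\tilde x}{A_{k+1}},\qquad v_{k+1}=v_k-N(y-\tilde x).
\]
\end{enumerate}
Return the iterate $x_k$ with the least value of $\Phi$.}}
\end{center}

\subsection{Convergence analysis}
We begin with the inner loop. Let $\bar x$ be the minimizer of $P$ and let $\Gamma(x)=P(x)-P(\bar x)$. The errors of the individual surrogates can be much larger than $\Gamma$. The next lemma shows that they nearly cancel after composition with $\varphi$.

\begin{lemma}\label{lem:contr}
If $\lambda\ge20M_2r$, then for all $x,z\in\dom h_y$,
\begin{equation}\label{eq:rel}
|P(x)-P_z(x)|\le\tfrac15\big(\Gamma(x)+\Gamma(z)\big).
\end{equation}
Consequently, $z^+=\argmin P_z$ satisfies $\Gamma(z^+)\le\frac12\Gamma(z)$.
\end{lemma}
\begin{proof}
Let $\bar u$ be given by \eqref{eq:opt} with $\chi=h_y$, and let $u$ be the multiplier in Definition \ref{def:sur}. Take $u'\in\partial\varphi(F(x))$ and $u''\in\partial\varphi(s(x;z))$. By \eqref{eq:hell} and the strong convexity of $h_y$,
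\begin{equation}\label{eq:growth}
\Gamma(x)\ge D(\bar u,u')+\ip{\bar u}{\beta(x;\bar x)}+\tfrac\lambda2\norm{x-\bar x}^2 .
\end{equation}
The same holds with $(z,u)$ in place of $(x,u')$. With $G=\Gamma(x)+\Gamma(z)$ we deduce
\[
D(\bar u,u)\le G,\qquad D(u,u')\le2G,\qquad\norm{x-z}^2\le4G/\lambda .
\]
Let $\rho=F(x)-s(x;z)$. Since $\norm{x-z}\le2r$, Taylor's formula and (ii) give $|\rho|\le2^{-14}\sigma$. By (i),
\begin{equation}\label{eq:mean}
|\ip u\rho|\le\frac{M_2}6\norm{x-z}^3\le\frac{4M_2r}{3\lambda}G\le\frac G{15}.
\end{equation}

We next bound $\ip u{|\rho|}$. On the ball, the Hessian of $\ip{\bar u}{F(\cdot)}$ is within $2M_2r$ of $\bar H=H(\bar x,\bar u)\succeq0$. Hence
\begin{align*}
\ip{\bar u}{\beta(x;z)}&\le\tfrac12\ip{\bar H(x-z)}{x-z}+M_2r\norm{x-z}^2\\
&\le\sum_{w=x,z}\Big(\ip{\bar H(w-\bar x)}{w-\bar x}+2M_2r\norm{w-\bar x}^2\Big)\\
&\le\sum_{w=x,z}\Big(2\ip{\bar u}{\beta(w;\bar x)}+4M_2r\norm{w-\bar x}^2\Big)\overset{\eqref{eq:growth}}{\le}2G .
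\end{align*}
Since $B_i\succeq0$, we have $\rho_+\le\beta(x;z)$, and so $\ip{\bar u}{\rho_+}\le2G$. Applying \eqref{eq:change} to $\rho_+$ gives $\ip u{\rho_+}\le2G+4G/128\le3G$. Together with \eqref{eq:mean} this yields
\[
\ip u{|\rho|}=2\ip u{\rho_+}-\ip u\rho\le7G .
\]
Now convexity of $\varphi$ and \eqref{eq:change} give
\[
P(x)-P_z(x)\le\ip{u'}\rho\le\frac G{15}+\frac{4G+7G}{128}.
\]
For the other direction, we use \eqref{eq:hell}, \eqref{eq:change} and $D(u,u'')\le4G+2D(u',u'')$:
\[
P(x)-P_z(x)\ge\ip{u''}\rho+D(u',u'')\ge-\frac G{15}-\frac{15G+4D(u',u'')}{128}+D(u',u'').
\]
As $\frac1{15}+\frac{15}{128}<\frac15$, this proves \eqref{eq:rel}. Finally, apply \eqref{eq:rel} at $z^+$ and at $\bar x$, and use $P_z(z^+)\le P_z(\bar x)$. We get $\Gamma(z^+)\le\frac15\Gamma(z^+)+\frac25\Gamma(z)$, which is the last claim.
\end{proof}

The last subproblem in Step 2 turns this local accuracy into a global inequality.

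\begin{lemma}\label{lem:cert}
Suppose $\lambda\ge\max\{20M_2r,\epsilon/R^2\}$. Then Step 2 returns $\gamma\in[0,1]$ and $\tilde x$ such that $\norm{\tilde x-y}=r$ if $\gamma<1$, and
\begin{equation}\label{eq:cert}
\gamma\Phi(\tilde x)\le\gamma\Phi(w)+\lambda\ip{y-\tilde x}{\tilde x-w}+\lambda r^2/K\qquad\forall w\in\dom h .
\end{equation}
\end{lemma}
\begin{proof} See the appendix. \end{proof}

\begin{theorem}\label{th:core}
Let $N^{7/2}\ge80M_2R^3/\epsilon$, and suppose that a Lagrangian surrogate of radius $RN^{-3/2}$ can be built at every point with two calls. Let $x^\circ\in\dom h$ satisfy $\norm{x_0-x^\circ}\le R$ and $\Phi(x_0)-\Phi(x^\circ)\le\Delta$. Then LCSO makes $\Oh(KJ)$ calls and returns a point $x$ with $\Phi(x)\le\Phi(x^\circ)+\epsilon$.
\end{theorem}
\begin{proof}
The number of calls is clear. In every iteration $A_k\le2R^2/\epsilon$, so $\lambda\ge N^2\epsilon/(4R^2)$ and Lemma \ref{lem:cert} applies. Subtracting a constant, assume $\Phi(x^\circ)=0$, and define
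\[
V_k=A_k\Phi(x_k)+\tfrac12\norm{v_k-x^\circ}^2 .
\]
Then $V_0\le R^2$. Take $w=(1-1/N)x_k+x^\circ/N$ in \eqref{eq:cert} and multiply by $A'$. We have $A'\Phi(w)\le A_k\Phi(x_k)$, $\tilde x-w=\tilde x-y+(v_k-x^\circ)/N$ and $A'\lambda r^2=R^2/N\le R^2$. Therefore
\[
\gamma A'\Phi(\tilde x)\le\gamma A_k\Phi(x_k)-N^2\norm{y-\tilde x}^2+N\ip{y-\tilde x}{v_k-x^\circ}+R^2/K .
\]
By convexity, $A_{k+1}\Phi(x_{k+1})\le(1-\gamma)A_k\Phi(x_k)+\gamma A'\Phi(\tilde x)$. Expanding $\norm{v_{k+1}-x^\circ}^2$, we obtain
\begin{equation}\label{eq:pot}
V_{k+1}\le V_k-\tfrac12N^2\norm{y-\tilde x}^2+R^2/K .
\end{equation}

Suppose that all iterates have $\Phi(x_k)>\epsilon$. Then $0<A_k\epsilon<V_k\le2R^2$, so the algorithm performs $K$ iterations. In an iteration with $\gamma<1$, the subtracted term in \eqref{eq:pot} equals $R^2/(2N)$. Hence there are fewer than $4N$ such iterations. The sequence $A_k$ is nondecreasing, and an iteration with $\gamma=1$ multiplies it by at least $e^{1/N}$. Since $A_K/A_0\le4\Delta/\epsilon$, there are at most $N\ln(4\Delta/\epsilon)$ of these. The total is less than $K$, a contradiction.
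\end{proof}

\subsection{General composite problems}\label{sec:gen}
The smoothing relies on one consequence of Assumption \ref{ass}. If $u\in\dom g^*$, then $u\ge0$ by monotonicity, and $\alpha\ip uy-g^*(u)\le g(\alpha y)\le\alpha g(y)$ for all $\alpha\ge1$. Letting $\alpha\to\infty$ gives
\begin{equation}\label{eq:dom}
\ip uy\le g(y)\qquad\forall u\in\dom g^*,\ y\in\rset^m .
\end{equation}
So the multipliers form a bounded set inside a weighted simplex, whatever $g$ is.

\begin{theorem}\label{th:gen}
Let Assumption \ref{ass} hold, let $\kappa_1\ge1$, and put
\[
N=41\big(\kappa_1\ln(m+1)\big)^{1/3}+5\kappa_2^{2/7}.
\]
Then LCSO with SQP surrogates finds $x$ with $f(x)-f^*\le\epsilon$ in $\Oh(N\ln^2(N\kappa_1))$ calls to the Lagrangian oracle.
\end{theorem}
\begin{proof}
Let $M_j=g(L_j)$ and $\mu=\epsilon/(2\ln(m+1))$, and define
\[
\psi(u)=g^*(u)+\mu\sum_iw_i\ln w_i,\qquad w_i=u_iL_1(i)/M_1 .
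\]
By \eqref{eq:dom}, the constants $M_1,M_2$ are valid and $\sum_iw_i\le1$. Hence $-\ln(m+1)\le\sum_iw_i\ln w_i\le0$, and $f\le\Phi\le f+\epsilon/2$. The function $\varphi$ is $\sigma$-regular with $\sigma=\mu L_1/M_1$. Since $N^3\ge2^{16}\kappa_1\ln(m+1)$, we have $M_1r^2\le2^{-15}\mu$. By \eqref{eq:sqp}, Example \ref{ex:sqp} therefore gives surrogates of radius $r$.

As a starting point take
\[
x_0'=\argmin_x\;g(\ell(x;x_0))+h(x)+\tfrac{M_1}2\norm{x-x_0}^2 .
\]
This objective is $M_1$-strongly convex, and by \eqref{eq:dom} it lies between $f$ and $f+\frac{M_1}2\norm{\cdot-x_0}^2$. Thus
\[
f(x_0')+\tfrac{M_1}2\norm{x_0'-x^*}^2\le f^*+\tfrac{M_1}2R^2 .
\]
It follows that $\norm{x_0'-x^*}\le R$ and $\Phi(x_0')-\Phi(x^*)\le M_1R^2$. As $N^{7/2}\ge160\kappa_2$, Theorem \ref{th:core} applies with $x^\circ=x^*$, $\Delta=M_1R^2$ and accuracy $\epsilon/2$. The output satisfies $f(x)\le\Phi(x)\le\Phi(x^*)+\epsilon/2\le f^*+\epsilon$.
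\end{proof}

\begin{remark}\label{rem:full}
If all the Hessians are available, we can take $B_i=\nabla^2F_i(z)$ and, when $M_2>0$, build the smoothing from $L_2,M_2$ in place of $L_1,M_1$. Condition (ii) then holds once $2M_2r^3\le2^{-15}\mu$. The same proof gives $\tilde\Oh(1+\kappa_2^{2/7})$ evaluations, the optimal second-order rate \cite{ASS,MS}. So the term $\kappa_1^{1/3}$ is the cost of seeing only the Lagrangian.
\end{remark}

\subsection{Better rates for quadratic components}\label{sec:quad}
For quadratics we can trade the polynomial dependence on $1/\epsilon$ for a small power of $m$. We regularize the multipliers by a logarithmic barrier plus an entropy term. The entropy weights are inversely proportional to the previous multipliers, a scaling known from the exponential method of multipliers \cite{TB}.

\begin{theorem}\label{th:quad}
Let Assumption \ref{ass} hold with $g=\max$, $m\ge2$ and quadratic $F_i$ whose Hessians satisfy $0\preceq H_i\preceq LI$. Let $\kappa_1=LR^2/\epsilon\ge1$. Then a deterministic algorithm finds $x$ with $f(x)-f^*\le\epsilon$ in
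\[
\Oh\big(m^{2/7}\ln^{7/2}(m\kappa_1)\big)
\]
calls to the Lagrangian oracle.
\end{theorem}
\begin{proof}
Add to $h$ the indicator of the ball $\norm{x-x_0}\le R$, which does not change $f^*$. For $u\in\triangle_m$ let
\[
\Lambda(x,u)=\ip u{F(x)}+h(x),\qquad\Lambda_*(u)=\min_x\Lambda(x,u)\le f^* .
\]
By \eqref{eq:opt}, $\Lambda_*(u^*)=f^*$ for some $u^*\in\triangle_m$. We maintain $\mu>0$, a point $x$ and a positive $\pi\in\triangle_m$ such that
\begin{gather}
F_i(x)+h(x)+\mu/\pi_i\le f^*+9m\mu\qquad\forall i,\label{eq:I1}\\
\Lambda_*(q)\ge f^*-6m\mu\quad\text{for some $q\in\triangle_m$ with }\pi/2\le q\le2\pi .\label{eq:I2}
\end{gather}
The algorithm need not know $q$. Each phase halves $\mu$. We stop when $9m\mu\le\epsilon$, and then \eqref{eq:I1} gives the required accuracy.

\smallskip\emph{Initialization.} Let $m\mu=LR^2$. After one call, compute a minimizer $x$ of
\[
\max_{u\in\triangle_m}\Big\{\ip u{\ell(x;x_0)}+\mu\sum_i\ln u_i\Big\}+h(x),
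\]
and let $\pi$ be the inner maximizer. By \eqref{eq:opt}, $x$ minimizes $\ip\pi{\ell(\cdot\,;x_0)}+h$, with some value $\eta\le\Lambda_*(\pi)\le f^*$. Optimality of $\pi$ says that $\ell_i(x;x_0)+h(x)+\mu/\pi_i$ does not depend on $i$, so it equals $\eta+m\mu$. Since $F_i\le\ell_i+m\mu/2$ on the ball,
\[
F_i(x)+h(x)+\mu/\pi_i\le\Lambda_*(\pi)+\tfrac32m\mu .
\]
This gives \eqref{eq:I1} and, as $f(x)\ge f^*$, also \eqref{eq:I2} with $q=\pi$.

\smallskip\emph{The problem of one phase.} Let $\tau=1/(18\ln(24m))$ and, on $\triangle_m$, let
\[
\psi(u)=\mu\sum_i\big(-\ln t_i+\tau(t_i\ln t_i-t_i)\big),\qquad t_i=u_i/\pi_i .
\]
The corresponding $\varphi$ is $\sigma$-regular with $\sigma_i=\tau\mu/\pi_i$. For each $z\in\dom h$ the multiplier $u\in\partial\varphi(F(z))$ is unique and positive, and the number
\begin{equation}\label{eq:level}
\eta(z)=F_i(z)+h(z)+\mu/u_i-\sigma_i\ln(u_i/\pi_i)
\end{equation}
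does not depend on $i$. Let $\hat x$ minimize $\Phi$, with multiplier $\hat u$. By \eqref{eq:opt}, $\Lambda(\hat x,\hat u)=\Lambda_*(\hat u)$. Averaging \eqref{eq:level} with weights $\hat u$, and using $t\ln t\ge-1$, we get $\eta(\hat x)\le\Lambda_*(\hat u)+2m\mu$.

Averaging \eqref{eq:I1} gives
\[
\mu\sum_iu_i/\pi_i\le f^*-\Lambda_*(u)+9m\mu\qquad\forall u\in\triangle_m .
\]
Write $f^*-\Lambda_*(\hat u)=Ym\mu$, with $Y\ge0$. Then $\sum_iu_i^*/\pi_i\le9m$ and $\hat u_i/\pi_i\le(Y+9)m$. By \eqref{eq:level} at $\hat x$, every $u\in\triangle_m$ satisfies
\begin{equation}\label{eq:any}
\Lambda(\hat x,u)\le\Lambda_*(\hat u)+2m\mu+\tau\mu\ln\big((Y+9)m\big)\sum_iu_i/\pi_i .
\end{equation}
For $u=u^*$ the left side is at least $f^*$. Hence $Y\le2+9\tau(\ln(9m)+Y/9)\le\frac52+\tau Y$, and so $Y\le3$. We have shown
\begin{equation}\label{eq:dual}
\Lambda_*(\hat u)\ge f^*-3m\mu,\qquad\hat u\le12m\pi .
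\end{equation}

\smallskip\emph{Cost of one phase.} Taking $u=q$ in \eqref{eq:any} gives $\Lambda(\hat x,q)\le f^*+3m\mu$, and \eqref{eq:I1} gives $\Lambda(x,q)\le f^*+9m\mu$. Since $F$ is quadratic and $h$ is convex,
\[
\tfrac14\ip{H(q)(x-\hat x)}{x-\hat x}\le\Lambda(x,q)+\Lambda(\hat x,q)-2\Lambda\big(\tfrac{x+\hat x}2,q\big)\overset{\eqref{eq:I2}}{\le}24m\mu .
\]
Introduce the Euclidean norm
\[
\norm d_\pi^2=\ip{H(\pi)d}d/\mu+m\norm d^2/R^2 .
\]
As $H(\pi)\preceq2H(q)$, we have $\norm{x-\hat x}_\pi^2\le192m+4m=196m$.

Next, \eqref{eq:I1} and the inequality $-t+\ln t-\tau(t\ln t-t)\le-1+\tau\le0$ give $\Phi(x)\le f^*+9m\mu$. Also $\Phi(\hat x)\ge\Lambda_*(q)-\psi(q)\ge f^*-7m\mu$.

We run LCSO from $x$ in the norm $\norm\cdot_\pi$, with distance bound $14\sqrt m$, $\Delta=16m\mu$ and accuracy $\mu/6$. In this norm we may take $M_1=LR^2/m$ and $M_2=0$. We use Example \ref{ex:sk} with $T=\lceil m^{2/7}\rceil$. By \eqref{eq:sk},
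\[
|\ip{(B_i-H_i)d}d|\le(2\delta/\tau)\,\sigma_i\norm d_\pi^2 .
\]
Since $r^2=196m/N^3$, condition (ii) holds for
\[
N=\big(2^{16}\cdot196\,\delta m/\tau\big)^{1/3}=\Oh\big(m^{2/7}\sqrt{\ln m}\big).
\]
Here $K=\Oh(N\ln m)$, and $J=\Oh(\ln(m\kappa_1))$ because $9m\mu>\epsilon$. By Theorem \ref{th:core}, in $\Oh(T+KJ)$ calls we obtain a point $z$ with $\Phi(z)\le\Phi(\hat x)+\mu/6$.

\smallskip\emph{Restoring the invariants.} Let $\pi^+$ be the multiplier at $z$, and let $\omega_i=\hat u_i/\pi_i^+$. By \eqref{eq:level}, the entries of $F(z)-\nabla\psi(\pi^+)$ are all equal. Thus
\[
\Phi(z)-\big(\Lambda(z,\hat u)-\psi(\hat u)\big)=\psi(\hat u)-\psi(\pi^+)-\ip{\nabla\psi(\pi^+)}{\hat u-\pi^+}\ge\mu\sum_i(\omega_i-1-\ln\omega_i).
\]
Since $\Phi(\hat x)=\Lambda_*(\hat u)-\psi(\hat u)$, it follows that
\[
\big(\Lambda(z,\hat u)-\Lambda_*(\hat u)\big)+\mu\sum_i(\omega_i-1-\ln\omega_i)\le\mu/6 .
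\]
All terms on the left are nonnegative. Hence $\omega_i\in[\frac12,2]$ and $\Lambda(z,\hat u)\le f^*+\mu/6$. By \eqref{eq:dual}, the pair $(\mu/2,\pi^+)$ satisfies \eqref{eq:I2} with $q=\hat u$.

Put $t_i=\pi_i^+/\pi_i\le24m$. Averaging \eqref{eq:level} at $z$ with weights $\hat u$ gives
\[
\eta(z)=\Lambda(z,\hat u)+\mu\sum_i\omega_i(1-\tau t_i\ln t_i)\le f^*+3m\mu .
\]
Therefore $F_i(z)+h(z)+\mu/\pi_i^+\le f^*+3m\mu+\mu/(18\pi_i)$. Combine this with \eqref{eq:I1}, with weights $\frac34$ and $\frac14$. For $x^+=\frac34z+\frac14x$ we get
\[
F_i(x^+)+h(x^+)+\frac{3\mu}{4\pi_i^+}\le f^*+\frac92m\mu .
\]
So $(\mu/2,x^+,\pi^+)$ satisfies \eqref{eq:I1}. There are $\Oh(\ln(2\kappa_1))$ phases, which proves the bound.
\end{proof}

\section{Lower complexity bounds}
We now show that both exponents are optimal. We hide each link of a quadratic chain in one component, and subtract small multiples of it from many others, so that it cancels in every Lagrangian queried so far. The next lemma provides the coefficients.

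\begin{lemma}\label{lem:null}
Let $b,T\ge1$ and $M\ge8bT$ be integers. Given at most $T$ vectors in $\rset^M$, there are a vector $c$ orthogonal to all of them and an index $i$ such that
\[
c(i)=1,\qquad\max_{j\ne i}|c(j)|\le1/b,\qquad\sum_{j\ne i}|c(j)|\le2\sqrt T .
\]
\end{lemma}
\begin{proof} See the appendix. \end{proof}

\begin{theorem}\label{th:low}
Let $L,R>0$, let $T\ge1$ be an integer and let $m\ge320T^{7/2}$. There is a dimension $n$ with the following property. For every deterministic algorithm making fewer than $T$ calls to the Lagrangian oracle, there are quadratics $F_1,\dots,F_m$ on $\rset^n$ with $0\preceq\nabla^2F_j\preceq LI$, such that $f=\max_jF_j$ has a minimizer of norm at most $R$ and the output $x$ satisfies
\[
f(x)-f^*\ge\frac{LR^2}{80\,T^3}.
\]
If $m\ge128T^4$, the same conclusion holds with $n=2T$.
\end{theorem}
\begin{proof}
By scaling the argument and the values, it suffices to treat $L=10$ and $R^2=4T$. We may assume that the algorithm makes exactly $T-1$ queries $(x^t,u^t)$, and we denote its output by $x^T$.

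\smallskip\emph{The functions.} Let $b=32T^2$, $\theta=1/(8T^3)$ and $\mathcal A=\{\theta,2\theta,\dots,1\}^m$. Let $\rset^n$ be the orthogonal sum of subspaces $\E_a$, $a\in\mathcal A$, each of dimension $2T$, with orthogonal projectors $\Pi_a$. The components will be
\[
F_j(x)=G_j(x)+\sum_{t=1}^Tc_t(j)\,q_t(x),\qquad G_j(x)=\sum_{a\in\mathcal A}a(j)\norm{\Pi_ax}^2,\qquad q_t=(\xi_{t-1}-\xi_t)^2 .
\]
Here $\xi_0\equiv1$ and $\xi_t(x)=\ip{e_t}x$, for orthonormal vectors $e_1,\dots,e_T$. Let $c_1=(1,0,\dots,0)$ and $c_{T+1}=0$. When $x^t$ is announced, $t=1:T$, we proceed as follows.
\begin{enumerate}
\item If $t<T$, call an index $j$ available when $\sum_{s\le t}c_s(j)_-\le1/b$. Use Lemma \ref{lem:null} to choose $c_{t+1}$, supported on the available indices and orthogonal to $u^1,\dots,u^t$.
\item Let $a_t(j)$ be the least multiple of $\theta$ that is at least $2c_t(j)_-+2c_{t+1}(j)_-+\theta$.
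\item Choose a unit vector $e_t\in\E_{a_t}$ orthogonal to $x^1,\dots,x^t$ and to $e_1,\dots,e_{t-1}$.
\item If $t<T$, answer the query using the functions $G_j+\sum_{s\le t}c_s(j)q_s$.
\end{enumerate}
Each $c_s$ has negative part of total mass at most $2\sqrt T$. So at most $2bT^{3/2}$ indices are unavailable. As $m\ge10bT^{3/2}$, at least $8bT$ remain, and Step 1 is possible. We have $a_t\in\mathcal A$ because $4/b+2\theta\le1$. Step 3 imposes at most $2T-1$ linear conditions, so it is possible too. By construction,
\begin{equation}\label{eq:load}
\sum_{t=1}^Tc_t(j)_-\le2/b\qquad\forall j .
\end{equation}

\smallskip\emph{Consistency.} Let $s>t$. Then $\xi_{s-1}(x^t)=\xi_s(x^t)=0$, so $q_s$ and its gradient vanish at $x^t$. Also $\ip{u^t}{c_s}=0$, so $q_s$ does not appear in $\ip{u^t}{F(\cdot)}$. Thus all the answers are correct for the final $F$.

\smallskip\emph{Convexity.} Since $c_1\ge0$, the function $\sum_tc_t(j)_-q_t$ is a quadratic form. From $q_t\le2\xi_{t-1}^2+2\xi_t^2$ and Bessel's inequality in each $\E_a$,
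\[
\sum_tc_t(j)_-q_t(x)\le\sum_t\big(a_t(j)-\theta\big)\xi_t(x)^2\le G_j(x)-\theta\norm x^2 .
\]
Hence $F_j$ is convex and
\begin{equation}\label{eq:Fj}
F_j(x)\ge\theta\norm x^2+\sum_tc_t(j)_+q_t(x).
\end{equation}
Moreover $\nabla^2G_j\preceq2I$, $\nabla^2\sum_tq_t\preceq8I$ and $c_t(j)\le1$, so $\nabla^2F_j\preceq10I$.

\smallskip\emph{The gap.} All the $q_t$ vanish at $\bar x=\sum_te_t$. By \eqref{eq:load},
\[
F_j(\bar x)=\sum_ta_t(j)\le\frac8b+2\theta T=\frac1{2T^2}.
\]
So $f^*\le1/(2T^2)$. By \eqref{eq:Fj} a minimizer exists and $\norm{x^*}^2\le f^*/\theta\le4T$. At the output we have $\xi_0=1$ and $\xi_T=0$, so $q_t(x^T)\ge1/T^2$ for some $t$. One entry of $c_t$ equals $1$, and \eqref{eq:Fj} gives $f(x^T)\ge1/T^2$. The gap is at least $1/(2T^2)=LR^2/(80T^3)$.

\smallskip\emph{Dimension $2T$.} If $m\ge128T^4$, take $b=16T^3$ and treat all indices as available. Use a single subspace, with $a(j)=a_t(j)=4/b+\theta$ for all $j,t$. Then $F_j(\bar x)=T(4/b+\theta)\le1/(2T^2)$, and the rest of the proof is unchanged.
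\end{proof}

\begin{corollary}\label{cor}
Let $g=\max$, $h=0$, $m\ge2$ and $\kappa_1\ge1$, with the same smoothness bounds for all components. The number of Lagrangian calls that a deterministic algorithm needs, in the worst case over all dimensions, is
\begin{enumerate}
\item[(a)] $\tilde\Theta\big(\min\{\kappa_1^{1/3},\,m^{2/7}\}\big)$ for quadratic components;
\item[(b)] $\tilde\Theta\big(\min\{\kappa_1^{1/2},\,\kappa_1^{1/3}+\kappa_2^{2/7}\}\big)$ under Assumption \ref{ass}, if $m\ge\kappa_1^{7/6}$.
\end{enumerate}
The lower bounds are understood up to an additive constant.
\end{corollary}
\begin{proof}
For (a), the upper bounds are Theorems \ref{th:gen} and \ref{th:quad}. Theorem \ref{th:low} shows that $T$ calls are necessary whenever $80T^3<\kappa_1$ and $320T^{7/2}\le m$.

For (b), the upper bounds are Theorem \ref{th:gen} and the first-order bound $\Oh(\kappa_1^{1/2})$ of \cite[Section 2.3]{Nes18}. Part (a) gives the lower bound $\Omega(\kappa_1^{1/3})$. By \cite[Theorem 2]{ASS}, deterministic second-order methods need $\Omega(\min\{\kappa_1^{1/2},\kappa_2^{2/7}\})$ calls for a single convex function with Lipschitz gradient and Hessian. That is the case of equal components. The larger of the two lower bounds has the stated order.
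\end{proof}

\begin{remark}
The dependence on $m$ in Theorem \ref{th:gen} cannot be removed. Let $b=8T^2$, index the components by $(j_1,\dots,j_T)\in\{1,\dots,8bT\}^T$, and take
\[
F_{j_1,\dots,j_T}(x)=\tfrac4b\norm x^2+\sum_tc_t(j_t)q_t(x),\qquad x\in\rset^{2T}.
\]
Run the construction above, choosing $c_{t+1}$ orthogonal to the marginals of $u^1,\dots,u^t$ in the index $j_{t+1}$. Now $f=\frac4b\norm x^2+\sum_tq_t$. Hence $f^*\le1/(2T)$, $\norm{x^*}^2\le T$ and $f(x^T)\ge1/T$. With $L=10$ and $R^2=T$, the gap is at least $LR^2/(20T^2)$, which is the first-order rate, while $\ln m=\Oh(T\ln(2T))$.
\end{remark}

\begin{remark}
Theorem \ref{th:low} does not cover randomized algorithms. Also, the bound $m^{2/7}$ uses a dimension exponential in $m$. In dimension polynomial in $m$, our results place the exponent of $m$ between $1/4$ and $2/7$. The exponent $1/3$ of the accuracy is optimal already in dimension $2T$.
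\end{remark}

\section{Appendix}
\begin{proof}[Proof of Lemma \ref{lem:hell}]
Let $\Psi(w)=\ip wy-\psi(w)$ and $e(t)=t\ln t$. The function $\Psi(w)+\sum_i\sigma_ie(w_i)$ is concave, and $u$ maximizes $\Psi$. Comparing $u$ with $u+t(u'-u)$, for $0<t<1$, gives
\[
\Psi(u)-\Psi(u')\ge\sum_i\frac{\sigma_i}t\Big((1-t)e(u_i)+te(u_i')-e\big(u_i+t(u_i'-u_i)\big)\Big).
\]
As $t\to0$, the $i$th term tends to $\sigma_i\big(u_i'\ln(u_i'/u_i)-u_i'+u_i\big)$, where the bracket is $+\infty$ if $u_i=0<u_i'$. By $\ln\sqrt\alpha\le\sqrt\alpha-1$, the bracket is at least $(\sqrt{u_i}-\sqrt{u_i'})^2$. Since $\Psi(u)=\varphi(y)$ and $\Psi(u')=\varphi(y')+\ip{u'}{y-y'}$, we get \eqref{eq:hell}.

For \eqref{eq:change}, put $d_i=|\sqrt{u_i'}-\sqrt{u_i}|$. Then
\[
|u_i'-u_i|\le2d_i\sqrt{u_i}+d_i^2\le\frac{u_i}{128}+129d_i^2 .
\]
Multiply by $|\rho_i|$, use $129|\rho_i|\le\sigma_i/64$, and sum over $i$.
\end{proof}

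\begin{proof}[Proof of Lemma \ref{lem:cert}]
Suppose first that $\mathrm{dist}(y,\dom h)\ge r$, and let $p$ be the projection of $y$. Both $y-\tilde x$ and $\tilde x-p$ are nonnegative multiples of $y-p$, and $\ip{y-p}{p-w}\ge0$ for $w\in\dom h$. So $\ip{y-\tilde x}{\tilde x-w}\ge0$, which gives \eqref{eq:cert} with $\gamma=0$.

Otherwise Slater's condition holds. The multiplier $\nu$ exists, and it vanishes unless $\norm{\tilde x-y}=r$. Since $0\le\beta(x;z)\le\frac12\norm{x-z}^2L_1$,
\begin{equation}\label{eq:sand}
\underline P_z(x)\le P(x)\le\underline P_z(x)+\tfrac{M_1}2\norm{x-z}^2 .
\end{equation}
Hence $\Gamma(z_0)\le M_1r^2/2$. By Lemma \ref{lem:contr}, $z=z_J$ satisfies $\Gamma(z)\le2^{-J-1}M_1r^2$.

Put $Q=1+M_1/\lambda\le1+M_1R^2/\epsilon$ and $W=P(z)-\underline P_z(\tilde x)$. Since $P(z)=\underline P_z(z)$, strong convexity gives $W\ge\frac\lambda2\norm{\tilde x-z}^2$. Thus $\frac{M_1}2\norm{\tilde x-z}^2\le QW$. By \eqref{eq:sand}, for $t\in[0,1]$,
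\[
P\big(z+t(\tilde x-z)\big)\le P(z)-tW+t^2QW .
\]
Taking $t=1/(2Q)$ shows that $W\le4Q\Gamma(z)$. Therefore
\[
\tfrac{M_1}2\norm{\tilde x-z}^2\le4Q^2\Gamma(z)\le2^{1-J}Q^3\lambda r^2\le\lambda r^2/K .
\]
The convex function $\varphi(\ell(\cdot\,;z))+h$ lies below $\Phi$, and at $\tilde x$ it is within $\lambda r^2/K$ of $\Phi$. It has the subgradient $(\lambda+\nu)(y-\tilde x)$ at $\tilde x$. So
\[
\Phi(w)\ge\Phi(\tilde x)-\lambda r^2/K+(\lambda+\nu)\ip{y-\tilde x}{w-\tilde x}.
\]
Multiplying by $\gamma\le1$ gives \eqref{eq:cert}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:null}]
Let $S$ be any set of $4T$ indices. Let $\Pi$ be the orthogonal projector of $\rset^S$ onto the vectors that are supported on $S$ and orthogonal to the given ones. Since $\operatorname{tr}(I-\Pi)\le T$, at least half of the indices $i\in S$ have $\Pi_{ii}\ge1/2$. Call them good for $S$. For a good $i$, the $i$th column of $\Pi$ divided by $\Pi_{ii}$ has $i$th entry $1$ and squared norm $1/\Pi_{ii}\le2$. Its other entries therefore have Euclidean norm at most $1$, and the sum of their absolute values is at most $2\sqrt T$.

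Choose uniformly at random an index $i$ and $2b$ disjoint sets $S_1,\dots,S_{2b}$ of size $4T-1$ that avoid $i$. This is possible because $M\ge8bT$. Given the set $S_k\cup\{i\}$, the index $i$ is uniform in it, and so it is good for this set with probability at least $1/2$. Hence in some outcome $i$ is good for at least $b$ of the sets. The supports of the corresponding $b$ vectors meet only at $i$, and their average is the required $c$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ASS} Y. Arjevani, O. Shamir, R. Shiff, Oracle complexity of second-order methods for smooth convex optimization, \emph{Math. Program.} 178, 2019.
\bibitem{Damp} Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford, Optimal and adaptive Monteiro--Svaiter acceleration, \emph{NeurIPS}, 2022.
\bibitem{Ball} Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y.T. Lee, A. Sidford, K. Tian, Acceleration with a ball optimization oracle, \emph{NeurIPS}, 2020.
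\bibitem{Inside} Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford, Thinking inside the ball: near-optimal minimization of the maximal loss, \emph{COLT}, 2021.
\bibitem{Game} Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford, A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions, \emph{SODA}, 2024; arXiv:2311.10886.
\bibitem{Coh} M.B. Cohen, Y.T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford, Uniform sampling for matrix approximation, \emph{ITCS}, 2015.
\bibitem{DN} N. Doikov, Yu. Nesterov, High-order optimization methods for fully composite problems, \emph{SIAM J. Optim.} 32, 2022.
\bibitem{Fle} R. Fletcher, A model algorithm for composite nondifferentiable optimization problems, \emph{Math. Program. Stud.} 17, 1982.
\bibitem{Li} Y. Li, H. Zhang, C. Zhang, W. Wu, C. Zheng, C. Fang, H. Li, Z. Lin, Near-optimal higher-order oracle complexity for convex--concave minimax optimization, arXiv:2609.28246, 2026.
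\bibitem{MS} R.D.C. Monteiro, B.F. Svaiter, An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods, \emph{SIAM J. Optim.} 23, 2013.
\bibitem{NN} Y. Nabou, I. Necoara, Efficiency of higher-order algorithms for minimizing composite functions, \emph{Comput. Optim. Appl.} 87, 2024.
\bibitem{NNW} J. Nelson, H.L. Nguyen, D.P. Woodruff, On deterministic sketching and streaming for sparse recovery and norm estimation, \emph{Linear Algebra Appl.} 441, 2014.
\bibitem{NY} A. Nemirovski, D. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{Nes05} Yu. Nesterov, Smooth minimization of non-smooth functions, \emph{Math. Program.} 103, 2005.
\bibitem{Nes18} Yu. Nesterov, \emph{Lectures on Convex Optimization}, Springer, 2018.
\bibitem{NesNem} Yu. Nesterov, A. Nemirovski, \emph{Interior-Point Polynomial Algorithms in Convex Programming}, SIAM, 1994.
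\bibitem{TB} P. Tseng, D.P. Bertsekas, On the convergence of the exponential multiplier method for convex programming, \emph{Math. Program.} 60, 1993.
\bibitem{WB} A. W\"achter, L.T. Biegler, On the implementation of an interior-point filter line-search algorithm for large-scale nonlinear programming, \emph{Math. Program.} 106, 2006.
\end{thebibliography}

\end{document}
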